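\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prob}{Problem}[section]
\numberwithin{equation}{section}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}

\begin{center}
{\large\bf Two Deterministic Sampling Orders for Convex Optimization\\ with Fixed Point Constraints}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
Incremental algorithms for convex optimization over the common fixed points of $I$ firmly nonexpansive mappings apply one mapping per iteration. If the constraints have regularity constant $\kappa$, independent sampling halves the distance to the feasible set in $O(\kappa)$ iterations, while the cyclic order can need $\Omega(I^2\kappa)$. This paper asks how much of the gain requires randomness. Two explicit periodic orders are constructed, neither of which depends on the mappings, on $\kappa$, or on the dimension. For affine constraints, the first needs $O(\kappa+I^{O(\log\log I)})$ iterations. It thus removes the whole factor $I^2$ on ill-conditioned problems, and it gives deterministic Kaczmarz, Gauss--Seidel, and Gibbs scans with the rates of their randomized versions, up to an absolute constant. For arbitrary firmly nonexpansive mappings, the second needs $O(I^2\kappa^{2/3}+I\kappa)$ iterations. Every fixed order is shown to need $\Omega(I^2\kappa^{2/3})$ iterations on this class, so the second order is optimal for $10\le\kappa\le I^3$.

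\section{Introduction}\label{sec:1}
Many convex problems have so many constraints that an algorithm can process only one at a time. Iiduka \cite{iiduka} proposed gradient and proximal algorithms of this kind for constraints given as fixed point sets of firmly nonexpansive mappings $T^{(1)},\dots,T^{(I)}$ on a Hilbert space. His framework admits deterministic as well as random selection of the mappings, and his experiments compare four selection rules and find considerable differences in speed. His analysis does not say which rule is best, or whether the rule needs to be random. This paper studies the latter question.

Let $\kappa$ be the regularity constant of the constraints (see (A3) below). Independent uniform sampling halves the root mean square distance to the feasible set in $O(\kappa)$ iterations, whatever $I$ is. This is the basis of the randomized Kaczmarz and Gauss--Seidel methods \cite{ll,sv} and of random constraint projection algorithms \cite{nedic,wb}. The cyclic order needs $O(I^2\kappa)$ iterations. Sun and Ye \cite{sy} showed that the factor $I^2$ is attained for linear systems, and symmetrizing the sweep does not remove it \cite{xxs}. The same gap separates systematic from random scans in Gibbs sampling \cite{gm}; see also \cite{kwon}.

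The known remedies use randomness or information about the instance. Examples are random reordering \cite{liu,oz}, orders that depend on the matrix \cite{oz}, and the greedy rule, which evaluates all $I$ mappings at each iteration. Pseudorandom generators \cite{hpv,rv} approximate the \emph{mean} of a random product of operators in a dimension-free way. They do not directly give an order: when their outputs are run one after another, the starting point of each output may be correlated with that output.

This paper considers orders that are fixed in advance and must serve all instances in all dimensions. Its first contribution is that, for ill-conditioned affine constraints, randomness is unnecessary. An order that lists the values of low-degree polynomials over a finite field halves the distance in
\[
O\bigl(\kappa+I^{O(\log\log I)}\bigr)
\]
iterations (Theorem \ref{thm:1}). For every $\epsilon>0$, a version of polynomial period needs $O(I^\epsilon\kappa+I^{c(\epsilon)})$ iterations. The term $\kappa$ is optimal, and an additive term of order at least $I^2$ is unavoidable (Proposition \ref{prop:low}). The proof shows that slow progress forces the iterate to be correlated with polynomials in the indices, and that these correlations must grow doubly exponentially with the degree.

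The second contribution concerns the full class of mappings in \cite{iiduka}. An order of period $I(I-1)$ halves the distance in $O(I^2\kappa^{2/3}+I\kappa)$ iterations (Theorem \ref{thm:2}), and no fixed order does better than $\Omega(I^2\kappa^{2/3})$ (Theorem \ref{thm:3}). Hence, for $10\le\kappa\le I^3$, randomization saves a factor of exactly $\Theta(I^2\kappa^{-1/3})$ over the best fixed order. Both upper bounds carry over to convex optimization over the constraints (Proposition \ref{prop:opt}). All results concern algorithms that compose the mappings; methods with momentum are not considered.

Section \ref{sec:2} states the problem and reduces it to the halving time of an order. Sections \ref{sec:3} and \ref{sec:4} analyze the two orders and prove the lower bounds. Section \ref{sec:5} gives applications, and Section \ref{sec:6} summarizes what remains open.

\section{Preliminaries}\label{sec:2}
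\subsection{Notation and definitions}
Throughout, $H$ is a real Hilbert space, $\mathbb{N}=\{0,1,\dots\}$, and $\cI=\{1,\dots,I\}$. A mapping $T\colon H\to H$ is \emph{firmly nonexpansive} if
\[
\|T(x)-T(y)\|^2\le\langle x-y,T(x)-T(y)\rangle\qquad(x,y\in H).
\]
In that case $\Id-T$ is firmly nonexpansive too, and the fixed point set $\mathrm{Fix}(T)$ is closed and convex \cite{bc}. The symbol $\preceq$ denotes the usual order of self-adjoint operators. Constants implied by $O$, $\Omega$, and $\Theta$ are absolute.

An \emph{order} is a sequence $w=(w_n)_{n\in\mathbb{N}}$ in $\cI$. It is \emph{$P$-balanced} if every index occurs $P/I$ times in each block $w_{kP},\dots,w_{kP+P-1}$.

\subsection{Main problem and proposition}
\begin{prob}\label{prob}
Put $X:=\bigcap_{i\in\cI}\mathrm{Fix}(T^{(i)})$ and $\dd(x):=\inf_{z\in X}\|x-z\|$, and assume the following.
\begin{enumerate}
\item[{\rm(A1)}] Each $T^{(i)}\colon H\to H$ is firmly nonexpansive, and $X\ne\emptyset$.
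\item[{\rm(A2)}] Each $f^{(i)}\colon H\to\mathbb{R}$ is convex and $G$-Lipschitz.
\item[{\rm(A3)}] For some $\kappa\ge1$ and all $x\in H$,
\[
\dd(x)^2\le\kappa\rho(x),\qquad\text{where }\rho(x):=\frac1I\sum_{i\in\cI}\|x-T^{(i)}(x)\|^2.
\]
\end{enumerate}
The task is to minimize $f:=\frac1I\sum_{i\in\cI}f^{(i)}$ over $X$. A minimizer $x^\star$ is assumed to exist.
\end{prob}

By adding identity mappings and zero functions, one may assume that \emph{$I\ge5$ is prime}. By Bertrand's postulate, this multiplies $I$, $\kappa$, and $f$ by factors bounded above and below. The set $\cI$ is then identified with the field $\mathbb{F}_I$.

Without the objective, the algorithms reduce to the iteration
\begin{equation}\label{iter}
x_{n+1}:=T^{(w_n)}(x_n).
\end{equation}
Assumption (A1) gives $\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\|x_n-x_{n+1}\|^2$ for $z\in X$, and hence
\begin{equation}\label{fejer}
\dd(x_{n+1})^2\le\dd(x_n)^2-\|x_n-x_{n+1}\|^2.
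\end{equation}
For independent uniform $w_n$, this and (A3) yield the benchmark $\E[\dd(x_n)^2]\le(1-1/\kappa)^n\dd(x_0)^2$.

The \emph{halving time} $\tau(w,\kappa)$ of an order $w$ is the least $\tau$ such that
\begin{equation}\label{half}
\dd\bigl(T^{(w_{n+\tau-1})}\cdots T^{(w_n)}(x)\bigr)\le\tfrac12\dd(x)\qquad(n\in\mathbb{N},\ x\in H)
\end{equation}
for every $H$ and every family satisfying (A1) and (A3). By \eqref{fejer}, the inequality then holds for all larger $\tau$ as well.

Algorithm \ref{alg} consists of the gradient and proximal steps of \cite{iiduka}, with a constant step size and without the Halpern anchor. Its efficiency is controlled by the halving time.

\begin{algorithm}[ht]
\caption{Incremental algorithm with order $w$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x_0\in H$, $\gamma>0$
\FOR{$n=0,1,\dots$}
\STATE $y_n:=\mathrm{Prox}_{\gamma f^{(w_n)}}(x_n)$ \quad or \quad $y_n\in x_n-\gamma\,\partial f^{(w_n)}(x_n)$
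\STATE $x_{n+1}:=T^{(w_n)}(y_n)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop:opt}
Suppose that (A1) and (A2) hold, that $w$ is $P$-balanced, and that \eqref{half} holds for a multiple $\tau\ge P^2$ of $P$. Let $N$ be a positive multiple of $\tau$, let $R\ge\|x_0-x^\star\|$, and put $\gamma:=R/(G\sqrt{\tau N})$. Then the mean $\bar x$ of the iterates $x_0,x_P,\dots,x_{N-P}$ of Algorithm \ref{alg} satisfies
\[
f(\bar x)-f(x^\star)\le\tfrac32GR\sqrt{\tau/N},\qquad\dd(\bar x)\le5R\sqrt{\tau/N}.
\]
\end{prop}

\begin{proof}
Put $r_n:=\|y_n-x_{n+1}\|$. Both choices of $y_n$ satisfy $\|y_n-x_n\|\le\gamma G$ and the standard estimate
\[
\|x_{n+1}-x^\star\|^2\le\|x_n-x^\star\|^2-2\gamma\bigl(f^{(w_n)}(x_n)-f^{(w_n)}(x^\star)\bigr)+\gamma^2G^2-r_n^2 .
\]
In the block starting at $s=kP$, we have $\|x_n-x_s\|\le\sum_{u=s}^{s+P-1}(\gamma G+r_u)$. Sum the estimate over the block, and use (A2), the balance of $w$, and $2\gamma GPr_u-r_u^2\le\gamma^2G^2P^2$. This gives
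\[
\|x_{s+P}-x^\star\|^2\le\|x_s-x^\star\|^2-2\gamma P\bigl(f(x_s)-f(x^\star)\bigr)+\gamma^2G^2P(P+1)^2 .
\]
Since $(P+1)^2\le2\tau$, summation and convexity give $f(\bar x)-f(x^\star)\le R^2/(2\gamma N)+\gamma G^2\tau$, which is the first bound.

After $u$ iterations from a common point, Algorithm \ref{alg} and iteration \eqref{iter} differ by at most $u\gamma G$. Thus \eqref{fejer} and \eqref{half} give $\dd(x_n)\le2^{-\lfloor n/\tau\rfloor}R+3\tau\gamma G$. By convexity, $\dd(\bar x)\le2\tau R/N+3\tau\gamma G$, which implies the second bound.
\end{proof}

\section{Polynomial order for affine constraints}\label{sec:3}
Put $\ell:=I^2$. Let $\theta_0,\dots,\theta_{\ell-1}$ be the elements of $\mathbb{F}_{I^2}$, and let $\Lambda\colon\mathbb{F}_{I^2}\to\mathbb{F}_I$ be a nonzero $\mathbb{F}_I$-linear map. Fix an integer $D\ge1$. To each polynomial $\sigma$ over $\mathbb{F}_{I^2}$ of degree at most $2D$, associate the block
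\begin{equation}\label{block}
\Lambda(\sigma(\theta_0)),\ \Lambda(\sigma(\theta_1)),\ \dots,\ \Lambda(\sigma(\theta_{\ell-1})),\ 1,\ 2,\ \dots,\ I .
\end{equation}
The \emph{polynomial order} $w^D$ lists all $I^{4D+2}$ blocks, in any arrangement, and then repeats. It is $P$-balanced, where
\[
P:=(I^2+I)I^{4D+2}\le2I^{4D+4}
\]
is its period. By Lagrange interpolation, any $2D+1$ of the first $\ell$ entries of a uniformly chosen block are independent and uniform. This construction of limited independence is classical \cite{joffe}.

\subsection{Assumption for convergence analysis of the polynomial order}
\begin{enumerate}
\item[(A4)] After translating a point of $X$ to the origin, $T^{(i)}=\Id-A_i$, where $A_i$ is linear and self-adjoint with $0\preceq A_i\preceq\Id$.
\end{enumerate}
This covers metric projections onto closed affine subspaces of any codimension, their under-relaxations, and proximity operators of convex quadratic functions. Let $\tau_{\rm aff}(w,\kappa)$ denote the halving time restricted to families satisfying (A4).

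\subsection{Convergence rate analysis of the polynomial order}
\begin{thm}\label{thm:1}
There is an absolute constant $C$ such that, for all $D\ge1$ and $\kappa\ge1$,
\[
\tau_{\rm aff}(w^D,\kappa)\le C\Bigl(I^{4(3/4)^D}\kappa+I^{8D+8}\Bigr).
\]
In particular, $D:=\lceil\log_{4/3}\log_2I\rceil$ gives $\tau_{\rm aff}(w^D,\kappa)=O(\kappa+I^{O(\log\log I)})$.
\end{thm}

The proof uses three lemmas. Run \eqref{iter} for one period. For $0\le t<\ell+I$, let $\omega_t$ be the entry in position $t$ of block $\sigma$, and let $\xi_t$ be the iterate to which that entry is applied. Regard these as random variables by choosing $\sigma$ uniformly, and put
\[
e_t:=\langle\xi_t,A_{\omega_t}\xi_t\rangle,\qquad E:=\sum_{t=0}^{\ell+I-1}\E[e_t].
\]
Within a block, $\xi_t-\xi_{t+1}=A_{\omega_t}\xi_t$ and $\|A_{\omega_t}\xi_t\|^2\le e_t$. The difficulty is that $\xi_0$ may depend on $\sigma$ arbitrarily, so $\omega_t$ need not be independent of $\xi_t$.

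Define
\[
\bar A:=\frac1I\sum_{i\in\cI}A_i,\qquad B:=I\bar A\,(\Id+I\bar A)^{-1},\qquad|v|^2:=\langle v,Bv\rangle .
\]
The operator $B$ commutes with $\bar A$. The function $\lambda\mapsto\lambda/(1+\lambda)$ is operator monotone and $A_i\preceq I\bar A$, so $B\succeq A_i(\Id+A_i)^{-1}\succeq A_i/2$. Therefore
\begin{equation}\label{B}
A_i\preceq2B,\qquad\bar A\preceq2B,\qquad B\preceq I\bar A,\qquad0\preceq B\preceq\Id .
\end{equation}

Next, the iterates are expanded in the manner of Hoeffding \cite{hoeffding}. Let $\chi_0=1,\chi_1,\dots,\chi_{I-1}$ be a real orthonormal basis of the functions on $\cI$ with the uniform probability. For $\alpha\in\{0,\dots,I-1\}^\ell$, put
\[
S(\alpha):=\{t:\alpha_t\ne0\},\qquad\chi_\alpha:=\prod_{t<\ell}\chi_{\alpha_t}(\omega_t),
\]
and let $\mathcal{A}_d$ be the set of $\alpha$ for which $S(\alpha)$ has at most $d$ elements. From now on, $t$ ranges over $0,\dots,\ell-1$. Define
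\[
v_t(\alpha):=\E[\chi_\alpha\xi_t],\qquad\delta_t(\alpha):=\E[\chi_\alpha A_{\omega_t}\xi_t],
\]
so that $v_{t+1}(\alpha)=v_t(\alpha)-\delta_t(\alpha)$ for $t<\ell-1$. For $t\notin S(\alpha)$, also define
\[
y_t(\alpha,i):=\E[\chi_\alpha\xi_t\mid\omega_t=i],\qquad
\varepsilon_t(\alpha)^2:=\frac1I\sum_{i\in\cI}\bigl\|A_i^{1/2}y_t(\alpha,i)\bigr\|^2 .
\]
The two quantities to be compared are
\[
a_d:=\sum_{\alpha\in\mathcal{A}_d}\sum_t\langle v_t(\alpha),\bar Av_t(\alpha)\rangle,\qquad
m_d:=\sum_{\alpha\in\mathcal{A}_d}\max_t|v_t(\alpha)|^2 .
\]
The aim is to bound $a_0$, which measures the residuals at the mean iterates $\E[\xi_t]$, by a multiple of $E$.

\begin{lem}\label{lem:1}
The following inequalities hold:
\[
\sum_{\alpha\in\mathcal{A}_D}\sum_{t\notin S(\alpha)}\varepsilon_t(\alpha)^2\le E,\qquad
\sum_{\alpha\in\mathcal{A}_D}\sum_t\|\delta_t(\alpha)\|^2\le E,\qquad a_D\le2I^4E .
\]
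\end{lem}

\begin{proof}
By $(2D+1)$-wise independence, the functions $\chi_\alpha$ with $\alpha\in\mathcal{A}_D$ are orthonormal. Those with $t\notin S(\alpha)$ remain orthonormal conditionally on $\omega_t=i$. Apply Bessel's inequality to $A_i^{1/2}\xi_t$ under this conditional law, average over $i$, and sum over $t$. This gives the first inequality. Bessel's inequality for $A_{\omega_t}\xi_t$ gives the second.

Each $i$ occurs at some position $s\ge\ell$ of \eqref{block}. Hence
\[
\|A_i^{1/2}\xi_t\|\le\|A_i^{1/2}\xi_s\|+\|\xi_t-\xi_s\|\le\sum_{u=t}^s\sqrt{e_u},
\]
and so $\E\langle\xi_t,\bar A\xi_t\rangle\le(\ell+I)E$. Bessel's inequality for $\bar A^{1/2}\xi_t$ now gives $a_D\le\ell(\ell+I)E\le2I^4E$.
\end{proof}

The next lemma says that a residual in degree $d$ either produces progress or is cancelled by a component of degree $d+1$.

\begin{lem}\label{lem:2}
For $0\le d<D$, we have $a_d\le2E+6(d+1)m_{d+1}$.
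\end{lem}

\begin{proof}
Let $\alpha\in\mathcal{A}_d$ and $t\notin S(\alpha)$, and let $\alpha^{t,j}$ be $\alpha$ with its entry $t$ replaced by $j$. The identity $I\cdot\mathbf{1}_{\{\omega_t=i\}}=\sum_j\chi_j(i)\chi_j(\omega_t)$ gives
\[
y_t(\alpha,i)=v_t(\alpha)+\nu(i),\qquad\nu(i):=\sum_{j\ne0}\chi_j(i)\,v_t(\alpha^{t,j}).
\]
By \eqref{B} and Parseval's identity in the variable $i$,
\begin{align*}
\langle v_t(\alpha),\bar Av_t(\alpha)\rangle
&=\frac1I\sum_i\bigl\|A_i^{1/2}\bigl(y_t(\alpha,i)-\nu(i)\bigr)\bigr\|^2\\
&\le2\varepsilon_t(\alpha)^2+\frac4I\sum_i|\nu(i)|^2
=2\varepsilon_t(\alpha)^2+4\sum_{j\ne0}|v_t(\alpha^{t,j})|^2 .
\end{align*}
Each element of $\mathcal{A}_{d+1}$ equals $\alpha^{t,j}$ for at most $d+1$ triples $(\alpha,t,j)$. By Lemma \ref{lem:1}, the terms of $a_d$ with $t\notin S(\alpha)$ therefore sum to at most $2E+4(d+1)m_{d+1}$. Since $\bar A\preceq2B$, the terms with $t\in S(\alpha)$ sum to at most $2d\,m_d\le2d\,m_{d+1}$.
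\end{proof}

The third lemma is a discrete trace inequality of Lions--Magenes type. The square root in it drives the proof.

\begin{lem}\label{lem:3}
For $0\le d\le D$, we have $m_d\le2\bigl(a_d/I+2\sqrt{a_dE}+(2d+1)E\bigr)$.
\end{lem}

\begin{proof}
Fix $\alpha\in\mathcal{A}_d$, omit it from the notation, and put $M:=\max_t|v_t|$. Since $B\preceq I\bar A$ and $\ell=I^2$,
\[
\min_t|v_t|^2\le\frac1I\sum_t\|\bar A^{1/2}v_t\|^2 .
\]
If $t\notin S$, then $\delta_t=\frac1I\sum_iA_iy_t(i)$. The Cauchy--Schwarz inequality gives $\|\delta_t\|\le\varepsilon_t$ and
\[
|\langle Bv_t,\delta_t\rangle|\le\|\bar A^{1/2}Bv_t\|\,\varepsilon_t\le\|\bar A^{1/2}v_t\|\,\varepsilon_t ,
\]
because $B$ is a contraction that commutes with $\bar A$. Consequently, for $t<\ell-1$,
\[
\bigl|\,|v_{t+1}|^2-|v_t|^2\bigr|\le
\begin{cases}
2\|\bar A^{1/2}v_t\|\,\varepsilon_t+\varepsilon_t^2&(t\notin S),\\
2M\|\delta_t\|&(t\in S).
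\end{cases}
\]
The maximum of a sequence is at most its minimum plus its total variation. Also, $2M\sum_{t\in S}\|\delta_t\|\le M^2/2+2d\sum_t\|\delta_t\|^2$. Thus
\[
\frac{M^2}2\le\frac1I\sum_t\|\bar A^{1/2}v_t\|^2+\sum_{t\notin S}\bigl(2\|\bar A^{1/2}v_t\|\,\varepsilon_t+\varepsilon_t^2\bigr)+2d\sum_t\|\delta_t\|^2 .
\]
Sum over $\alpha\in\mathcal{A}_d$, and apply the Cauchy--Schwarz inequality and Lemma \ref{lem:1}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
We first show that, for an absolute constant $C_0$,
\begin{equation}\label{key}
a_0\le bE,\qquad b:=C_0I^{4(3/4)^D}.
\end{equation}
If $E=0$, this follows from Lemma \ref{lem:1}. Otherwise put $b_d:=\max\{1,a_d/E\}$ for $d\le D$. Lemma \ref{lem:1} gives $b_d\le2I^4$, and hence $b_d/I\le2b_d^{3/4}$. For $d<D$, Lemmas \ref{lem:2} and \ref{lem:3} give
\[
b_d\le2+12(d+1)\bigl(b_{d+1}/I+2b_{d+1}^{1/2}+2d+3\bigr)\le86(d+1)^2\,b_{d+1}^{3/4}.
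\]
Iterating this inequality yields
\[
b_0\le(2I^4)^{(3/4)^D}\prod_{d=0}^\infty\bigl(86(d+1)^2\bigr)^{(3/4)^d}.
\]
The product converges, which proves \eqref{key}.

Now put $\mathcal{E}:=\sum_{n<P}\langle x_n,A_{w_n}x_n\rangle=PE/(\ell+I)$. The operators $A_i$ vanish on $X$ and satisfy $2A_i-A_i^2\succeq A_i$. Therefore
\[
\mathcal{E}\le\dd(x_0)^2-\dd(x_P)^2 .
\]
By \eqref{key}, one of the points $z=\E[\xi_t]$ satisfies
\[
\rho(z)\le\langle z,\bar Az\rangle\le bE/\ell\le2b\,\mathcal{E}/P .
\]
This point is a mean of iterates of the period, so $\|z-x_P\|^2\le P\mathcal{E}$. Assumption (A3) gives
\[
\dd(x_P)^2\le2\kappa\rho(z)+2P\mathcal{E}\le\Bigl(\frac{4b\kappa}P+2P\Bigr)\bigl(\dd(x_0)^2-\dd(x_P)^2\bigr).
\]
The same holds in every period. Summing over $q$ periods and using \eqref{fejer}, we obtain $q\,\dd(x_{qP})^2\le(4b\kappa/P+2P)\dd(x_0)^2$. The distance is thus halved when $q=\lceil16b\kappa/P+8P\rceil$. An arbitrary starting time costs at most one more period, so $\tau_{\rm aff}(w^D,\kappa)\le16b\kappa+9P^2$. Finally, the stated choice of $D$ gives $I^{4(3/4)^D}\le16$.
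\end{proof}

\subsection{Lower bound for affine constraints}
The second example below adapts the chain construction for deterministic algorithms in \cite{ws}.

\begin{prop}\label{prop:low}
Every order $w$ satisfies $\tau_{\rm aff}(w,\kappa)=\Omega(\kappa+I\sqrt\kappa)$ for $\kappa\ge8$, already for orthogonal projections.
\end{prop}

\begin{proof}
Take two lines through the origin of $\mathbb{R}^2$ whose angle has cosine $1-3/\kappa$, and assign the projection onto each to at least $I/3$ indices. The squared distances from $x$ to the two lines sum to at least $(3/\kappa)\|x\|^2$, so (A3) holds. If $x_0$ lies on one of the lines, then $\|x_n\|\ge(1-3/\kappa)^n\|x_0\|$. Hence $\tau_{\rm aff}\ge\kappa/6$.

Next put $h:=\lfloor I/2\rfloor$ and $J:=\lfloor\sqrt{\kappa/8}\rfloor$. Write $x\in\mathbb{R}^J$ as $(x(1),\dots,x(J))$, with $x(0):=0$. For $0\le k<J$, assign the equation $x(k)=x(k+1)$ to every index absent from phase $k$, that is, from $w_{kh},\dots,w_{kh+h-1}$. Let $T^{(i)}$ project onto the solutions of the equations assigned to $i$. Each equation belongs to at least $I/2$ indices, and the difference operator has norm at most $2$. Hence
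\[
\|x\|^2\le J^2\sum_{k<J}\bigl(x(k+1)-x(k)\bigr)^2\le8J^2\rho(x),
\]
so $X=\{0\}$ and (A3) holds. Start from $x_0=(1,\dots,1)$. Equation $k$ is not used in phase $k$, so by induction all coordinates beyond $k$ equal $1$ until the end of that phase. Thus $\|x_n\|>\|x_0\|/2$ for $n\le3Jh/4$.
\end{proof}

In particular, a bound $C\kappa+\beta$ valid for all $\kappa$, with $C$ fixed, requires $\beta$ to grow at least like $I^2$.

\section{Zigzag order for firmly nonexpansive mappings}\label{sec:4}
Divide time into epochs of $I$ iterations, and put $\mu_k:=1+(k\bmod(I-1))$. In epoch $k$, the \emph{zigzag order} $w^Z$ uses the permutation
\begin{equation}\label{zig}
0,\ \mu_k,\ -\mu_k,\ 2\mu_k,\ -2\mu_k,\ \dots,\ \tfrac{I-1}2\mu_k,\ -\tfrac{I-1}2\mu_k\pmod I .
\end{equation}
This order is $I$-balanced and has period $I(I-1)$. The pattern $0,1,-1,2,-2,\dots$ is familiar from the experimental designs of Williams \cite{williams}. Only (A1) and (A3) are assumed in this section.

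\subsection{Convergence rate analysis of the zigzag order}
\begin{thm}\label{thm:2}
For all $\kappa\ge1$, we have $\tau(w^Z,\kappa)=O(I^2\kappa^{2/3}+I\kappa)$.
\end{thm}

The proof uses two lemmas. Start \eqref{iter} at the beginning of any epoch, and renumber so that this is time $0$. Fix an integer $K$ with $1\le K\le I-1$, and put
\[
L:=KI,\qquad g_n:=x_n-x_{n+1},\qquad u_j:=x_{jI}.
\]
The window $W_j:=\{jI,\dots,jI+L-1\}$ consists of $K$ epochs. Define
\[
E_j:=\sum_{n\in W_j}\|g_n\|^2,\qquad z_j:=\frac1L\sum_{n\in W_j}x_n,\qquad z_j^{(i)}:=\frac1K\sum_{n\in W_j,\ w_n=i}x_n .
\]

\begin{lem}\label{lem:4}
For every $j$, we have $\frac1I\sum_{i\in\cI}\|z_j^{(i)}-z_j\|^2\le IE_j/(3K^2)$.
\end{lem}

\begin{proof}
For an epoch $k$ of the window and $y\in\mathbb{F}_I$, let $h_k(y)$ be the iterate of that epoch to which the index $\mu_ky$ is applied. The indices $\mu_ky$ and $\mu_k(y+1)$ are at most two places apart in \eqref{zig}, and each step lies between at most two such pairs. Hence
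\[
\sum_k\sum_y\|h_k(y+1)-h_k(y)\|^2\le4E_j .
\]
Complexify $H$, and put $\hat h_k(\zeta):=\frac1I\sum_yh_k(y)e^{-2\pi\sqrt{-1}\,\zeta y/I}$ and $s(\zeta):=4\sin^2(\pi\zeta/I)$. By Parseval's identity,
\[
\sum_k\sum_\zeta s(\zeta)\|\hat h_k(\zeta)\|^2\le4E_j/I .
\]
The function $i\mapsto Kz_j^{(i)}=\sum_kh_k(\mu_k^{-1}i)$ has mean $Kz_j$ and Fourier coefficients $\sum_k\hat h_k(\mu_k\zeta)$. The multipliers in the window are distinct. So, for $\zeta\ne0$,
\[
\sum_k\frac1{s(\mu_k\zeta)}\le\sum_{\zeta'\ne0}\frac1{s(\zeta')}=\frac{I^2-1}{12}.
\]
The Cauchy--Schwarz inequality now gives
\[
\frac{K^2}I\sum_i\|z_j^{(i)}-z_j\|^2=\sum_{\zeta\ne0}\Bigl\|\sum_k\hat h_k(\mu_k\zeta)\Bigr\|^2\le\frac{I^2}{12}\cdot\frac{4E_j}I.\qedhere
\]
\end{proof}

The function $\rho$ need not be convex. The next lemma bounds it at the means $z_j$ by using firm nonexpansivity instead.

\begin{lem}\label{lem:5}
For all $j_0\in\mathbb{N}$ and $q\ge K$,
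\[
\sum_{j=j_0}^{j_0+q-1}\rho(z_j)\le2KE_{j_0}+\frac{8I}{K^2}\sum_{j=j_0}^{j_0+q-1}E_j .
\]
\end{lem}

\begin{proof}
Fix $j$, and put $r_i:=z_j-T^{(i)}(z_j)$. Firm nonexpansivity of $\Id-T^{(w_n)}$ gives $\|g_n-r_{w_n}\|^2\le\langle x_n-z_j,g_n-r_{w_n}\rangle$. Summing over $W_j$, we obtain
\begin{equation}\label{minty}
\frac L2\rho(z_j)-E_j\le\sum_{n\in W_j}\langle x_n-z_j,g_n\rangle-K\sum_i\langle z_j^{(i)}-z_j,r_i\rangle .
\end{equation}
By Lemma \ref{lem:4} and Young's inequality, the last term has absolute value at most $\frac L4\rho(z_j)+\frac{I^2}{3K}E_j$. The first sum on the right equals
\[
\tfrac12\bigl(\|u_j-z_j\|^2-\|u_{j+K}-z_j\|^2+E_j\bigr).
\]

Let $z':=\sum_{k=0}^Kc_ku_{j+k}$, where $c_0=c_K=1/(2K)$ and $c_k=1/K$ otherwise. Put $\lambda_j:=\sum_{n\in W_j}\|g_n\|\le\sqrt{LE_j}$. An iterate differs from the midpoint of the two endpoints of its epoch by at most half the path length of that epoch. Thus $\|z_j-z'\|\le\lambda_j/(2K)$, and also $\|u_j-u_{j+K}\|\le\lambda_j$. It follows that
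\[
\|u_j-z_j\|^2-\|u_{j+K}-z_j\|^2\le\beta_j+IE_j,\qquad\beta_j:=\|u_j-z'\|^2-\|u_{j+K}-z'\|^2 .
\]
Since $K\le I-1$, inequality \eqref{minty} now implies
\begin{equation}\label{window}
\frac L4\rho(z_j)\le\frac{\beta_j}2+\frac{2I^2}KE_j .
\end{equation}

Put $\Delta_k(j):=\|u_j-u_{j+k}\|^2$. The expression $\beta_j$ is affine in $z'$, and $c_k=c_{K-k}$. Hence
\[
\beta_j=\sum_{k=0}^Kc_k\bigl(\Delta_k(j)-\Delta_k(j+K-k)\bigr).
\]
The sum over $j$ telescopes:
\[
\sum_{j=j_0}^{j_0+q-1}\beta_j\le\sum_{k=0}^Kc_k\sum_{j=j_0}^{j_0+K-k-1}\Delta_k(j)\le KLE_{j_0}.
\]
Summing \eqref{window} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
Put $q:=\lceil80\kappa I/K+8K^2I\rceil$ and $d_0:=\dd(x_0)$. Each step belongs to at most $K$ windows, so \eqref{fejer} gives $\sum_jE_j\le Kd_0^2$. Choose $j_0<q$ with $E_{j_0}\le Kd_0^2/q$. Since $q\ge K^2$ and $K\le I$, Lemma \ref{lem:5} gives
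\[
\sum_{j=j_0}^{j_0+q-1}\rho(z_j)\le\frac{10I}Kd_0^2 .
\]
For each of these $j$, we have $\|u_j-z_j\|^2\le LE_j$. By \eqref{fejer} and (A3),
\[
\dd(x_{2qI})^2\le\dd(u_j)^2\le2\kappa\rho(z_j)+2LE_j .
\]
Summation gives $q\,\dd(x_{2qI})^2\le(20\kappa I/K+2K^2I)d_0^2\le qd_0^2/4$. Allowing one more epoch for an arbitrary starting time,
\[
\tau(w^Z,\kappa)\le(2q+1)I=O(I^2\kappa/K+I^2K^2).
\]
The choice $K:=\min\{\lceil\kappa^{1/3}\rceil,I-1\}$ proves the theorem.
\end{proof}

\subsection{Lower bound for firmly nonexpansive mappings}
\begin{thm}\label{thm:3}
Every order $w$ satisfies $\tau(w,\kappa)=\Omega(I^2\kappa^{2/3})$ for $\kappa\ge10$, already for linear firmly nonexpansive mappings. Consequently,
\[
\min_w\tau(w,\kappa)=\Theta(I^2\kappa^{2/3})\qquad(10\le\kappa\le I^3).
\]
\end{thm}

\begin{proof}
The idea is to construct a slowly moving wave that lies, at each time, in the range of the mapping about to be applied.

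\emph{The mappings.} Let $H:=\ell^2(\mathbb{Z})\oplus\ell^2(\mathbb{Z})$. Let $U$ denote the right shift on either factor and on $H$, and put $M:=(U^{-1}-U)/2$, which is skew-adjoint. Set
\[
h:=\lfloor I/4\rfloor,\qquad J:=\lfloor(\kappa/10)^{1/3}\rfloor,\qquad q:=Jh,\qquad\lambda:=J^{3/2}.
\]
Let $\eta$ be the uniform probability vector on $\{0,\dots,q-1\}$, and define $\Gamma\psi:=\lambda\,\eta*\eta*\psi$, so that $\|\Gamma\|\le\lambda$. Put
\begin{align*}
Z_i&:=\{z\in\mathbb{Z}:|z-n|<h\text{ for some $n\in\mathbb{N}$ with }w_n=i\},\\
V_i&:=\{(\Gamma\psi,\psi):\psi\in\ell^2(\mathbb{Z}),\ \operatorname{supp}\psi\subset Z_i\}.
\end{align*}
Define $T^{(i)}(x)$ as the unique $v\in V_i$ with $x-v-Mv\perp V_i$. It exists because the compression of $M$ to the closed subspace $V_i$ is skew-adjoint. The mapping $T^{(i)}$ is linear and satisfies $\|v\|^2=\langle x,v\rangle$, so it is firmly nonexpansive.

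\emph{Regularity.} Write $x=(\xi,\zeta)$ and $T^{(i)}(x)=(\Gamma\psi_i,\psi_i)$. Each integer belongs to at most $2h-1\le I/2$ of the sets $Z_i$. Hence
\[
\rho(x)\ge\frac1I\sum_i\|\zeta-\psi_i\|^2\ge\tfrac12\|\zeta\|^2 .
\]
For each $i$, we also have $\|\xi-\Gamma\zeta\|\le\|\xi-\Gamma\psi_i\|+\lambda\|\psi_i-\zeta\|\le\sqrt2\,\lambda\|x-T^{(i)}(x)\|$. Thus $\|\xi\|^2\le8\lambda^2\rho(x)$ and $\|x\|^2\le10J^3\rho(x)$. This shows that $X=\{0\}$ and that (A3) holds.

\emph{The wave.} Let $\varphi(z):=\max\{h-|z|,0\}$ and $p_n:=U^n(\Gamma\varphi,\varphi)$. Then $p_n\in V_{w_n}$ for $n\in\mathbb{N}$. The sequence $\Gamma\varphi$ is nonnegative, has sum $\lambda h^2$, and is supported on at most $4q$ integers. Therefore $\|p_n\|^2\ge\lambda^2h^4/(4q)=J^2h^3/4$. Moreover, $\|(\Id-U)\varphi\|^2=2h$, and Young's convolution inequality gives
\[
\|(\Id-U)\Gamma\varphi\|^2\le\lambda^2h^4\,\|(\Id-U)(\eta*\eta)\|^2=2\lambda^2h^4/q^3=2h .
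\]
So $\|p_{n+1}-p_n\|^2\le4h$. Put $y_n:=(p_{n-1}+p_n)/2$. Then $y_n-y_{n+1}=Mp_n$. As all entries are nonnegative, $\|y_n\|^2=\|y_0\|^2\ge J^2h^3/8$.

\emph{Tracking.} The following is an energy argument of the kind used for the LMS filter in \cite{hsk}. Start \eqref{iter} at $x_0:=y_0$, and put $e_n:=x_n-y_n$ and $\Delta:=e_n-e_{n+1}$. By the definition of $T^{(w_n)}$, the vector $\Delta-M(x_{n+1}-p_n)$ is orthogonal to $V_{w_n}$. This subspace contains $x_{n+1}-p_n$, and $M$ is skew-adjoint. Hence $\Delta$ is orthogonal to
\[
x_{n+1}-p_n=e_{n+1}+\tfrac12(p_{n+1}-p_n).
\]
It follows that
\[
\|e_{n+1}\|^2-\|e_n\|^2=-\|\Delta\|^2+\langle\Delta,p_{n+1}-p_n\rangle\le\tfrac14\|p_{n+1}-p_n\|^2\le h .
\]
Thus $\|e_n\|^2\le nh$, and $\|x_n\|>\|x_0\|/2$ whenever $n<J^2h^2/32$. This proves the lower bound. The last assertion follows from Theorem \ref{thm:2}, because $I\kappa\le I^2\kappa^{2/3}$ for $\kappa\le I^3$.
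\end{proof}

\section{Applications}\label{sec:5}
In this section, the polynomial order is used with $D=\lceil\log_{4/3}\log_2I\rceil$.

\medskip\noindent\emph{Optimization with fixed point constraints.}
Both orders are balanced, and their bounds on the halving time contain a term of order $P^2$. Proposition \ref{prop:opt} therefore applies. Algorithm \ref{alg} finds $\bar x$ with $f(\bar x)-f(x^\star)\le\epsilon GR$ and $\dd(\bar x)\le\epsilon R$, where $\epsilon\le1$, in
\[
O\bigl((\kappa+I^{O(\log\log I)})\,\epsilon^{-2}\bigr)\quad\text{and}\quad O\bigl((I^2\kappa^{2/3}+I\kappa)\,\epsilon^{-2}\bigr)
\]
iterations, respectively. The first bound is for the polynomial order under (A4), and the second is for the zigzag order in general. The objective need not be smooth or quadratic in either case. For large $\kappa$, the first has the form $O(\kappa\epsilon^{-2})$ of the bound for independent sampling (see \cite{nedic,wb}), and it holds deterministically.

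\medskip\noindent\emph{Kaczmarz and Gauss--Seidel methods.}
Consider a consistent linear system whose matrix $A$ has $m\ge2$ nonzero rows $a_i$ and least positive singular value $\sigma_{\min}$. List row $i$ exactly $\lceil m\|a_i\|^2/\|A\|_F^2\rceil$ times, and pad the list to a prime length $I\in(2m,4m)$. Then (A3) holds with $\kappa=4\|A\|_F^2/\sigma_{\min}^2$. Kaczmarz's method in the polynomial order therefore halves the error every
\[
O\bigl(\|A\|_F^2/\sigma_{\min}^2+m^{O(\log\log m)}\bigr)
\]
steps. The first term is the rate of Strohmer and Vershynin \cite{sv}. Block Gauss--Seidel steps for a positive definite system are orthogonal projections in the energy inner product, so Theorem \ref{thm:1} applies to them as well, for blocks of any size.

\medskip\noindent\emph{Gibbs sampling.}
Let $\pi$ be a probability measure on a product of $I$ spaces, and let $H=L^2(\pi)$. Let $T^{(i)}$ be the conditional expectation given all coordinates but the $i$th. If the random scan has spectral gap $g>0$, then (A3) holds with $\kappa=1/g$, and $X$ consists of the constants. One fixed scan therefore halves the $L^2(\pi)$ distance of any density from $1$ every $O(1/g+I^{O(\log\log I)})$ updates, for every such $\pi$. The corresponding bound for the cyclic scan is $O(I^2/g)$ \cite{gm}.

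\section{Conclusion}\label{sec:6}
For affine constraints with $\kappa\ge I^{c\log\log I}$, where $c$ is an absolute constant, an explicit fixed order is as fast as independent sampling up to an absolute factor. For general firmly nonexpansive mappings with $10\le\kappa\le I^3$, the best fixed order has halving time $\Theta(I^2\kappa^{2/3})$.

The constant and the period in Theorem \ref{thm:1} are large, so that theorem describes what fixed orders can achieve and is not a practical recommendation. Two gaps remain. For affine constraints, the additive term lies between $I^2$ and $I^{O(\log\log I)}$. For general mappings with $\kappa>I^3$, the optimal halving time lies between $\kappa+I^2\kappa^{2/3}$ and $I\kappa$.

\end{document}
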